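# A GAMBLER'S-RUIN PROOF OF THE ASYMPTOTIC BAYES POLICY FOR THE ONE-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

A decision maker with $n$ trials left must choose at each trial between a known experiment and an unknown one from a one-parameter exponential family. Burnetas and Katehakis showed that, for large $n$, the Bayes policy abandons the unknown experiment roughly when the log-likelihood ratio against it exceeds $\log n$. This article gives a short proof of their theorem. We reduce each new outcome to a sign and sample until the minus signs outnumber the plus signs. The gambler's-ruin formulas evaluate this rule, and the theorem follows on comparing the exponential growth rates of four integrals.

## 1. INTRODUCTION

The one-armed-bandit problem asks how long one should persist with a new process when an established one is available. Experiment $E_1$ has a known distribution, whereas experiment $E_2$ depends on an unknown parameter with a given prior. One of them is performed at each stage, and the aim is to maximize the expected total of the outcomes. Suppose that $n$ stages remain and that $k$ trials of $E_2$ have had average $y$. Burnetas and Katehakis [3, Thm. 4.2] proved that, for large $n$, the optimal policy is approximately to use $E_1$ if and only if $y$ is below the known mean and a Kullback–Leibler statistic $G(k,y)$ exceeds $\log n$.

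The purpose of this article is to prove that theorem more simply. Section 2 describes the model. Section 3 gives a criterion for optimality and constructs the comparison policy. Section 4 proves the theorem, and Section 5 shows that the same proof covers the more general losses of [3, Thm. 5.2]. The Appendix contains refinements and two counterexamples, none of which is used in the proofs.

To our knowledge, the proof in [3] is the only earlier one for general exponential families. Following Schwarz [11], it encloses the stopping region between two sets. The inner set is immediate, and we retain it. The outer set comes from a two-stage policy. Its analysis requires transformed optimality equations, a martingale identity, a uniform bound on the terminal risk, and an optimization of the first-stage sample size. The resulting inequality is not homogeneous in the posterior integrals, and it is solved by Laplace expansions in several cases. Our comparison policy has no parameter to tune, and it gives an outer set of the same form as the inner one. All of these steps are thereby avoided.

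The closest arguments concern normal outcomes with normal priors. Lattimore [7] bounds the finite-horizon Gittins index using a stopping time with an iterated-logarithm-type boundary. He estimates its mean separately for good and bad parameters, as we do. Russo [10] gives a short two-stage argument for the discounted index, whose asymptotics go back to Chang and Lai [4]. Kaufmann [6] relates these approximations to upper confidence bounds.

The ingredients of our policy are familiar. Rules that stop surely under one hypothesis and may run forever under the other are the tests of power one of Robbins [9]. Rewards are converted into coin tosses in, for example, Agrawal and Goyal [1]. Survival probabilities of random walks are used to analyze greedy policies in Zhou, Li, and Wang [12] and the work cited there. Our contribution is the observation that a sign test stopped at its first deficit is already accurate enough to locate the Bayes boundary.

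## 2. THE MODEL

Given its parameter, each experiment produces independent and identically distributed (i.i.d.) outcomes. We assume the following.

**Assumption 1:** *The outcomes have density $f(x|\theta)=e^{\theta x-\psi(\theta)+s(x)}$ with respect to a measure $\nu$. Thus their mean is $\mu(\theta)=\psi'(\theta)$ and their variance is $\psi''(\theta)$.*

**Assumption 2:** *The parameter space is a possibly unbounded interval $\Theta=(\underline\theta,\bar\theta)$, on which $0<\zeta_1\le\psi''\le\zeta_2<\infty$.*

**Assumption 3:** *The parameter $\theta_1\in\Theta$ of $E_1$ is known. The parameter $\theta$ of $E_2$ has a prior $H_0$ that gives positive mass to every open subinterval of $\Theta$, and $\int|\mu|\,dH_0<\infty$.*

The support condition is weaker than the positive density required in [3]. The integrability condition, implicit in [3], says that expected rewards exist. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

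Write $\mu_1=\mu(\theta_1)$, $\Theta_-=(\underline\theta,\theta_1)$, $\Theta_+=(\theta_1,\bar\theta)$, and

$$
u=\theta-\theta_1,\qquad \delta(\theta)=\mu(\theta)-\mu_1,\qquad \ell(\theta|y)=uy-\psi(\theta)+\psi(\theta_1).
$$

A state is a triple $(n,k,y)$ as in Section 1, with $n\ge1$ and $k\ge0$. The posterior in this state is proportional to $e^{k\ell(\theta|y)}dH_0(\theta)$. By Taylor's theorem,

$$
\zeta_1|u|\le|\delta|\le\zeta_2|u|,\qquad -\tfrac12\zeta_2u^2\le\ell(\theta|y)-(y-\mu_1)u\le-\tfrac12\zeta_1u^2. \tag{2.1}
$$

Let $\mathbf I(\theta,\theta_1)=\ell(\theta|\mu(\theta))$ be the Kullback–Leibler number, and let $\theta^*(y)=\mu^{-1}(y)$. The statistic of [3] is

$$
G(k,y)=\begin{cases}k\,\mathbf I(\theta^*(y),\theta_1)&\text{if }\mu(\underline\theta)<y<\mu_1\\ k\,\ell(\underline\theta|y)&\text{if }y\le\mu(\underline\theta),\end{cases}
$$

where values at $\underline\theta$ are limits. To treat all $y$ together, set

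$$
\ell_\pm(y)=\sup_{\theta\in\Theta_\pm}\ell(\theta|y),\qquad g(y)=\ell_-(y)-\ell_+(y). \tag{2.2}
$$

The functions $\ell_\pm$ are convex, and finite by (2.1), so they and $g$ are continuous. As a function of $\theta$, $\ell$ vanishes at $\theta_1$ and has the decreasing derivative $y-\mu(\theta)$. Hence $g(y)$ has the sign of $\mu_1-y$. For $y<\mu_1$ we have $\ell_+(y)=0$, and $\ell_-(y)$ is the value of $\ell$ at $\theta^*(y)$ or at $\underline\theta$. Therefore

$$
G(k,y)=kg(y)\qquad\text{for }y<\mu_1. \tag{2.3}
$$

## 3. OPTIMALITY CONDITIONS: PRELIMINARY RESULTS

Let $a_i$ be the action of using $E_i$. We write $\pi^*(n,k,y)=a_i$ when $a_i$ is the only optimal action in state $(n,k,y)$. Policies may toss coins. This does not change optimal values, because a randomized policy is a mixture of deterministic ones.

Fix a state, and let $T$ be the number of remaining stages at which a policy $\pi$ uses $E_2$. Given $\theta$, the expected total reward is $n\mu_1+\delta(\theta)\mathbf E_\theta T$. The problem is therefore to maximize

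$$
W(\pi)=\int_\Theta\delta(\theta)\,\mathbf E_\theta[T]\,e^{k\ell(\theta|y)}\,dH_0(\theta). \tag{3.1}
$$

The following criterion is a form of the reduction to optimal stopping due to Bradt, Johnson, and Karlin [2].

**PROPOSITION 3.1:**

(a) *If $W(\pi)<0$ for every policy that begins with $a_2$, then $\pi^*(n,k,y)=a_1$.*

(b) *If $W(\pi)>0$ for some policy, then $\pi^*(n,k,y)=a_2$.*

**PROOF:** Always using $E_1$ gives $W=0$, which proves (a).

For (b), keep $(k,y)$ fixed and let $v_n$ be the supremum of $W$ over $n$-stage policies, with $v_0=0$. A trial of $E_1$ adds nothing to $W$ and reveals nothing about $\theta$, so a policy that begins with $a_1$ has $W\le v_{n-1}$. Now $W$ is a sum of one contribution from each stage. Any $(n-1)$-stage policy can be extended by repeating, at stage $n$, the action it took at the stage with the largest contribution. Thus $v_{n-1}\le(1-1/n)v_n$, and this is less than $v_n$ when $v_n>0$. ∎

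We next construct the comparison policy, using the gambler's-ruin formulas (Feller [5, Ch. XIV, Secs. 2–3]). Let a walk start at $0$ and take i.i.d. steps $+1$ and $-1$ with probabilities $p$ and $q=1-p$. Its hitting time $\tau$ of $-1$ satisfies

$$
\mathbf P(\tau=\infty)=\frac{p-q}{p}\quad\text{if }p>q,\qquad \mathbf E\tau=\frac1{q-p}\quad\text{if }p<q. \tag{3.2}
$$

**PROPOSITION 3.2:** *There is a function $b:\Theta\to[-1,1]$, with $b(\theta_1)=0$ and $b'>0$, such that for every $n$ some policy satisfies*

$$
\mathbf E_\theta T\ge n\,b(\theta)\quad\text{on }\Theta_+,\qquad \mathbf E_\theta T\le\frac1{|b(\theta)|}\quad\text{on }\Theta_-. \tag{3.3}
$$

**PROOF:** Let $m$ be a median of the known distribution. Give an outcome $X$ of $E_2$ the score $+1$ if $X>m$ and $-1$ if $X<m$. Break ties with a coin whose bias makes the two scores equally likely under $\theta_1$.

The expected score $z(x)$ of an outcome $x$ is nondecreasing in $x$. Put $b(\theta)=\mathbf E_\theta z(X)$, so that $b(\theta_1)=0$. In an exponential family, the expectation of a bounded function may be differentiated under the integral sign [8, Thm. 2.7.1]. With $X'$ an independent copy of $X$, this gives

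$$
b'(\theta)=\mathrm{Cov}_\theta(X,z(X))=\tfrac12\mathbf E_\theta\big[(X-X')(z(X)-z(X'))\big]\ge0.
$$

Equality would make $z(X)$ almost surely constant. All members of the family have the same null sets, so the constant would be $b(\theta_1)=0$. This would force $X=m$ almost surely, contrary to $\psi''>0$. Hence $b'>0$.

Now use $E_2$ until the sum of the new scores reaches $-1$, and use $E_1$ afterward. Then $T=\min\{\tau,n\}$ for a walk with $p-q=b(\theta)$, and (3.3) follows from (3.2). ∎

Since $b$ is increasing and $b'(\theta_1)>0$, we have, for $\theta\ne\theta_1$,

$$
|b|\ge c\min\{|u|,1\},\qquad 0<\delta b\le|\delta|\le\delta/b\le C(1+|\delta|). \tag{3.4}
$$

In particular, $\delta b$, $|\delta|$, and $\delta/b$ are $H_0$-integrable on $\Theta_\pm$.

## 4. ASYMPTOTICS FOR LARGE HORIZONS

For a positive $H_0$-integrable function $w$ on $\Theta_\pm$, let

$$
J_\pm[w]=\int_{\Theta_\pm}w(\theta)\,e^{k\ell(\theta|y)}\,dH_0(\theta),
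$$

and define

$$
\underline N(k,y)=\frac{J_-[\,|\delta|\,]}{J_+[\delta]},\qquad \bar N(k,y)=\frac{J_-[\delta/b]}{J_+[\delta b]}. \tag{4.1}
$$

These two numbers bracket the horizon at which $E_2$ becomes worth using. The lower one describes the inner set of [3].

**THEOREM 4.1:** *In every state, $\pi^*(n,k,y)=a_1$ if $n<\underline N(k,y)$, and $\pi^*(n,k,y)=a_2$ if $n>\bar N(k,y)$.*

**PROOF:** A policy that begins with $a_2$ has $1\le T\le n$, and so $W\le nJ_+[\delta]-J_-[\,|\delta|\,]$. The policy of Proposition 3.2 has $W\ge nJ_+[\delta b]-J_-[\delta/b]$. Apply Proposition 3.1. ∎

The two ratios differ only in their weights. The following standard fact shows that weights do not affect exponential growth rates.

**LEMMA 4.1:** *Given $w$ as above and $M,\eta>0$, there is a constant $B$ such that*

$$
\big|\log J_\pm[w]-k\ell_\pm(y)\big|\le\eta k+B\qquad\text{for all }k\ge0,\ |y|\le M.
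$$

**PROOF:** First, $J_\pm[w]\le e^{k\ell_\pm(y)}\int_{\Theta_\pm}w\,dH_0$. Next, by continuity, each point of $[-M,M]$ has a neighborhood $V$ for which there is an open interval $U\subset\Theta_\pm$ with $\ell(\theta|y)>\ell_\pm(y)-\eta$ on $U\times V$. For $y\in V$,

$$
J_\pm[w]\ge e^{k(\ell_\pm(y)-\eta)}\int_Uw\,dH_0,
$$

and the last integral is positive. Finitely many such $V$ cover $[-M,M]$. ∎

We can now prove the theorem of Burnetas and Katehakis, with the sense of the approximation made explicit.

**THEOREM 4.2:** *Let $0<\varepsilon<1$ and $M>0$. There is an $n_0$ such that, in every state with $n\ge n_0$, $|y|\le M$, and*

$$
|y-\mu_1|\ge1/M\quad\text{or}\quad k\le M\log n, \tag{4.2}
$$

*the optimal action satisfies*

$$
\pi^*(n,k,y)=\begin{cases}a_1&\text{if }y<\mu_1\text{ and }G(k,y)\ge(1+\varepsilon)\log n\\ a_2&\text{if }y\ge\mu_1\text{ or }G(k,y)\le(1-\varepsilon)\log n.\end{cases} \tag{4.3}
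$$

**PROOF:** Let $\Delta=|kg(y)-\log n|$. By (2.3) and the sign of $g$, we have $kg(y)>\log n$ in the first case of (4.3) and $kg(y)<\log n$ in the second. In both cases $\Delta\ge\varepsilon\log n$, so $\log n$ and $k|g(y)|$ are at most $(1+1/\varepsilon)\Delta$. Since $g$ is continuous and vanishes only at $\mu_1$, either alternative in (4.2) gives $k\le K\Delta$, with $K$ independent of the state.

Apply Lemma 4.1 with $\eta=1/(4K)$ to the four integrals in (4.1). Both $\log\underline N$ and $\log\bar N$ are then within $\Delta/2+2B$ of $kg(y)$. This distance is less than $\Delta$ once $\varepsilon\log n>4B$. Both logarithms then lie strictly on the same side of $\log n$ as $kg(y)$, and Theorem 4.1 gives (4.3). ∎

For a regular prior, Theorem 4.1 also gives a much wider range of $k$ at $y=\mu_1$.

**COROLLARY 4.1:** *Suppose that $H_0$ has a bounded density that is bounded away from zero near $\theta_1$. Then there is a $c>0$ such that $\pi^*(n,k,y)=a_2$ whenever $y\ge\mu_1$ and $k+1\le cn$.*

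**PROOF:** Since $\partial\ell/\partial y=u$, the ratio $\bar N$ is nonincreasing in $y$. At $y=\mu_1$ and $k\ge1$, (2.1) and (3.4) give

$$
J_-[\delta/b]\le C\int_{\mathbb R}(1+|u|)e^{-k\zeta_1u^2/2}\,du\le Ck^{-1/2},\qquad J_+[\delta b]\ge c\int_0^{c/\sqrt k}u^2\,du\ge ck^{-3/2}.
$$

Hence $\bar N(k,y)\le C(k+1)$ for all $k\ge0$ and $y\ge\mu_1$. ∎

*Remark 4.1:*

(a) The statement of [3, Thm. 4.2] does not define the approximation. Its proof fixes $y$, works with $k/n\to0$, and locates the boundary at $G=\log n+o(\log n)$. For each fixed $y\ne\mu_1$, Theorem 4.2 gives the asserted policy with no restriction on $k$. For $y=\mu_1$, Corollary 4.1 covers all $k=o(n)$. Its hypothesis is presupposed in [3], where the density is bounded and is replaced near $\theta_1$ by its positive value at $\theta_1$.

(b) Some restriction on the states is unavoidable. Examples A.1 and A.2 show that (4.3) becomes false if either (4.2) or the bound on $y$ is simply deleted, even for a continuous positive prior density.

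## 5. A MORE GENERAL REGRET

Let $\beta\ge1$ and $0\le\rho<\min\{\theta_1-\underline\theta,\bar\theta-\theta_1\}$. Following [3, Sec. 5], suppose that a trial of the inferior experiment costs $|\delta(\theta)|^\beta$ if $|u|\ge\rho$, and that all other trials cost nothing. Assume that $\int|\delta|^\beta dH_0<\infty$.

Remove the points with $|u|<\rho$ from $\Theta_\pm$, and let $g_\rho$ be the resulting function (2.2). It is continuous and has a single zero $y_\rho$. For $\rho=0$ this was shown in Section 2, and $y_0=\mu_1$. For $\rho>0$ the function is strictly decreasing, and

$$
y_\rho=\frac{\psi(\theta_1+\rho)-\psi(\theta_1-\rho)}{2\rho}\in\big(\mu(\theta_1-\rho),\mu(\theta_1+\rho)\big).
$$

**THEOREM 5.1:** *Let $0<\varepsilon<1$ and $M>0$. For all large $n$, in every state with $|y|\le M$ and with $|y-y_\rho|\ge1/M$ or $k\le M\log n$,*

$$
\pi^*(n,k,y)=\begin{cases}a_1&\text{if }kg_\rho(y)\ge(1+\varepsilon)\log n\\ a_2&\text{if }kg_\rho(y)\le(1-\varepsilon)\log n.\end{cases}
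$$

**PROOF:** The risk that a policy saves, relative to always using $E_1$, is proportional to (3.1) with $\delta$ replaced by $\tilde\delta=\mathrm{sgn}(\delta)|\delta|^\beta\mathbf 1_{\{|u|\ge\rho\}}$. By (3.4), $0\le\tilde\delta/b\le C(|\delta|^{\beta-1}+|\delta|^\beta)$, which is integrable. The proofs of Proposition 3.1, Lemma 4.1, and Theorems 4.1 and 4.2 now apply on the reduced sets $\Theta_\pm$, with $\tilde\delta$, $g_\rho$, and $y_\rho$ in place of $\delta$, $g$, and $\mu_1$. ∎

For $\rho>0$ and $y<y_\rho$, the supremum over $\Theta_+$ is at $\theta_1+\rho$. The supremum over $\Theta_-$ is at $\theta_1-\rho$, $\theta^*(y)$, or $\underline\theta$. These three possibilities divide $\{kg_\rho(y)>\log n\}$ into the three stopping sets of [3, Thm. 5.2].

## 6. CONCLUSIONS AND FURTHER WORK

The threshold $\log n$ has a simple explanation. Under the sign rule, the expected loss from a bad experiment stays bounded as $n$ grows, while the expected gain from a good one is proportional to $n$. To exponential order, the posterior odds against a good experiment are $e^{G}$. Another trial is thus worthwhile roughly when $n>e^{G}$.

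In Theorem 4.2, the global bounds on $\psi''$ serve only to make $\ell_\pm$ finite. If $y$ is confined to a compact subset of $\mu(\Theta)$, then $\psi''>0$ is enough. This admits the Bernoulli and Poisson families on their whole natural parameter spaces.

We have not located the boundary when $k$ grows like a power of $n$ and $y$ tends to $\mu_1$. The normal case suggests that the threshold there is $\log(n/k)$ [6, 7].

## APPENDIX

Theorem 4.1 also yields two by-products of the proof in [3]. The first is an error term of order $\log\log n$.

**PROPOSITION A.1:** *Fix $y<\mu_1$, and let $\hat\theta$ maximize $\ell(\cdot|y)$ on the closure of $\Theta_-$. Suppose that $H_0$ has a density that is bounded away from zero, within $\Theta$, near $\theta_1$ and near $\hat\theta$. Then, for large $n$ and all $k$, (4.3) holds with $4\log\log n$ in place of $\varepsilon\log n$.*

**PROOF:** For $k\ge1$, restrict $J_+$ to $(\theta_1,\theta_1+c/k)$ and $J_-$ to $(\hat\theta,\hat\theta+c/k)$. On these intervals $k\ell\ge k\ell_\pm-C$, and by (3.4) each weight in (4.1) has $H_0$-integral at least $ck^{-3}$. With the upper bound in the proof of Lemma 4.1, this places $\log\underline N$ and $\log\bar N$ within $3\log(k+1)+C$ of $kg(y)$ for all $k\ge0$.

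Suppose that $\Delta=|kg(y)-\log n|\ge4\log\log n$. Since $k+1\le C(1+\Delta)\log n$, the error is at most $\frac34\Delta+3\log(1+\Delta)+C$. This is less than $\Delta$ for large $n$, and Theorem 4.1 applies as before. ∎

The second by-product is the outer set of [3, Thm. 4.1], with a different constant $A$ and with $n$ in place of $n+k$. Write $\bar c_1=J_+[\delta]$ and $\bar c_2=J_-[\,|\delta|\,]$.

**PROPOSITION A.2:** *If $H_0$ has a bounded density, there is a constant $A$ such that $n\bar c_1<2\sqrt{An\bar c_2}$ whenever $a_1$ is optimal.*

**PROOF:** Let $D_\pm=J_\pm[\delta/b]$. The Cauchy–Schwarz inequality and Theorem 4.1 give

$$
n\bar c_1^{\,2}\le nJ_+[\delta b]\,D_+\le D_-D_+.
$$

It suffices to show that $D_-D_+\le C\bar c_2$. For $k=0$ these quantities are positive constants, so let $k\ge1$.

Put $r=(\sqrt k+k|y-\mu_1|)^{-1}$. By (2.1), $e^{k\ell}\le e$ for $|u|\le r$. Also $\bar c_1\le\bar c_2$, by Proposition 3.1(b) applied to the policy with $T=n$. Splitting the integrals at $|u|=t$ and using (3.4), we obtain

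$$
D_\pm\le C(t+\bar c_2/t)\qquad\text{for }0<t\le r.
$$

If $\bar c_2\le r^2$, take $t=\sqrt{\bar c_2}$. Otherwise, $t=r$ gives $D_\pm\le C\bar c_2/r$. In that case, apply (2.1) on the side of $\theta_1$ where $(y-\mu_1)u\le0$. It bounds the corresponding factor $D_\pm$ by

$$
C\int_0^\infty(1+x)e^{-k|y-\mu_1|x-k\zeta_1x^2/2}\,dx\le C\int_0^\infty e^{-x/r}\,dx=Cr.
$$

In both cases $D_-D_+\le C\bar c_2$. ∎

*Remark A.1:* The upper bound on $y$ in Theorem 4.2 can be dropped, because $\bar N$ is nonincreasing in $y$. If $\underline\theta$ is finite, so can the lower bound. For $y\le\mu(\underline\theta)$, the suprema in (2.2) are at $\underline\theta$ and $\theta_1$, and near these points $|\partial\ell/\partial\theta|\le C(1+|y|)$. Two fixed intervals $U$ therefore give Lemma 4.1 on this half-line, with $\eta k(1+|y|)$ in place of $\eta k$. There $g$ is positive, affine, and strictly decreasing, so $k(1+|y|)\le Ckg(y)\le C\Delta$, and the proof of Theorem 4.2 applies.

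In the following examples, the outcomes are $N(\theta,1)$ and $\theta_1=0$.

*Example A.1 (unrestricted $k$ at $y=\mu_1$):* Let $\Theta=(-1,1)$, with prior density $\frac12-\frac14\mathrm{sgn}(\theta)|\theta|^{1/2}$. The laws of $n$ outcomes under $\theta$ and under $0$ differ by at most $n|\theta|$ in total variation, so $|\mathbf E_\theta T-\mathbf E_0T|\le n^2|\theta|$. At $y=0$, every policy that begins with $a_2$ therefore has

$$
W\le\mathbf E_0[T]\int\theta e^{-k\theta^2/2}\,dH_0+n^2\int\theta^2e^{-k\theta^2/2}\,dH_0\le-ck^{-5/4}+Cn^2k^{-3/2}.
$$

For each $n$, it follows that $\pi^*(n,k,\mu_1)=a_1$ for all large $k$.

*Example A.2 (unbounded $y$):* Let $\Theta=\mathbb R$, with a standard normal prior. Take $k=1$ and $y=-\sqrt{3\log n}$, so that $G=\frac32\log n$. By (3.4), $J_-[\delta/b]\le C|y|e^{y^2/4}$ and $J_+[\delta b]\ge c|y|^{-3}$. Hence $\bar N\le C(\log n)^2n^{3/4}$, and $\pi^*(n,1,y)=a_2$ for large $n$.
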